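\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}

\title{On the Gaussianity of Kolmogorov Complexity of\\ Computable Finitely Dependent Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a stationary, finitely dependent random field on $\Z^d$ with a finite alphabet and a computable law. Let $K(X_{\Lambda_n})$ be the Kolmogorov complexity of its restriction to a cube of side $n$. It is known that $K(X_{\Lambda_n})/n^d$ converges to the entropy rate $h$. For $d=2$ we show, with no further assumption, that
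\[
n\left(\frac{K(X_{\Lambda_n})}{n^2}-h\right)\rightarrow_d N(\tau,\sigma^2),
\]
where $\tau$ is an explicit boundary entropy and $0\le\sigma<\infty$. Under an additional stability condition we also obtain a non-asymptotic concentration bound. In every dimension $d\ge3$ the central limit theorem is false. We construct a $1$-dependent field of this kind whose complexity has no non-degenerate Gaussian limit under any normalization, and fluctuates by $n^{d-1-o(1)}$ along a subsequence. The exponent $d-1$ is the largest possible. The same results hold for the information $-\log P(X_{\Lambda_n})$, for which computability is not needed.
\end{abstract}

\section{Introduction}

\subsection{Motivation and objective}

The Kolmogorov complexity of a finite object is the number of bits in its shortest description. Fix a universal prefix machine $\mathcal U$, and write $\Lambda_n\triangleq\{1,\dots,n\}^d$.

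\begin{definition}
For a binary string $x$, let $K(x)\triangleq\min\{{\rm length}(p):\mathcal U(p)=x\}$. The complexity of a finite-alphabet array indexed by $\Lambda_n$ is that of its binary encoding, with the sites read in lexicographic order.
\end{definition}

For ergodic data, the leading term of the complexity is known in every dimension.

\begin{theorem}[\cite{ZL,Brudno,FT}]\label{thm:first}
Let $\{X_v\}_{v\in\Z^d}$ be a stationary and ergodic field with a finite alphabet, and let $h\triangleq\lim_n H(X_{\Lambda_n})/n^d$. Then $K(X_{\Lambda_n})/n^d\to h$ almost surely.
\end{theorem}

Austern and Maleki \cite{AM} asked how accurate this approximation is. For sequences that mix fast enough and are very close to Markov chains, they proved that the error is asymptotically Gaussian. It is natural to expect that strong enough mixing forces Gaussian fluctuations for images and volumes as well, on the scale $n^{d/2}$.

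There is a basic obstacle. Cutting a sequence into two nearly independent halves changes its information by far less than $\sqrt n$ bits. Cutting a cube can change it by order $n^{d-1}$ bits. In the plane, each of the $\log n$ scales of cuts may therefore contribute an error as large as the fluctuation under study. For $d\ge3$ a single cut may contribute more.

We show that dimension two is the exact threshold. For stationary, finitely dependent fields with a finite alphabet and a computable law, the central limit theorem always holds when $d=2$, and it can fail when $d\ge3$. We also show that, in the plane, finite dependence cannot be replaced by superexponential mixing with a prefactor that depends on the sizes of the sets.

\subsection{Related work}

For a computable law, the complexity is within $O(\log n)$ of the information $-\log P(X_{\Lambda_n})$ with high probability. Our question is therefore also the second-order form of the Shannon--McMillan--Breiman theorem. For sequences, limit theorems for the information go back to Ibragimov \cite{Ibragimov} and Philipp and Stout \cite{PS}, and Kontoyiannis \cite{Kont} transferred them to code lengths. Like \cite{AM}, these works assume a rate at which conditional probabilities are approximated from finite windows. Haydn \cite{Haydn1,Haydn2} removed that assumption under fast enough polynomial $\beta$-mixing, which covers finitely dependent sequences. His argument uses the small cost of a cut in dimension one.

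For fields, the closest result is the central limit theorem for empirical entropy of Austern and Orbanz \cite{AO}. It holds on a class of amenable groups, and it again requires an approximation rate in addition to mixing. Local functions of iid fields can be approached with martingale methods \cite{Penrose}. Finitely dependent fields need not be of this form \cite{BGM,HL}, although they are finitary factors of iid fields \cite{Spinka}. We know of no earlier result that decides whether finite dependence alone suffices in any dimension $d\ge2$.

Our proofs borrow several ideas. The planar argument uses an area law for information, in the spirit of \cite{WVHC}, and cancels boundary terms between blocks of different sizes, as in Richardson extrapolation and Kikuchi's method \cite{Kikuchi}. The counterexamples use secret sharing \cite{Shamir}, intersecting codes \cite{CL}, and a hierarchy of simulations of the kind introduced by G\'acs \cite{Gacs}.

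\section{Main result}

Throughout, $X=\{X_v\}_{v\in\Z^d}$ takes values in an alphabet of size $l<\infty$. Logarithms are in base 2 and distances are in the $\ell^\infty$ norm. The law of $X$ is \emph{computable} if an algorithm approximates the probability of each finite pattern to any given precision. For finite $S,T\subset\Z^d$, let $P(X_S)$ be the probability of the pattern observed on $S$, and define
\[
I(S)\triangleq-\log P(X_S),\qquad I(S\mid T)\triangleq I(S\cup T)-I(T).
\]

We begin by showing that the mixing conditions commonly used for fields do not give a central limit theorem. The failure takes the following form.

\begin{definition}
The field \emph{splits at scales} $(n_j,w_j)$, where $n_j\to\infty$ and $w_j>0$, if there are $p>0$, $\epsilon_j\to0$ and $a_j\in\mathbb R$ such that, for all large $j$,
\[
P(|Y_j-a_j|\le\epsilon_jw_j)\ge p\quad\text{and}\quad P(Y_j\le a_j-w_j)\ge p,
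\]
both for $Y_j=K(X_{\Lambda_{n_j}})$ and for $Y_j=I(\Lambda_{n_j})$.
\end{definition}

If the field splits and $(K(X_{\Lambda_n})-\alpha_n)/\beta_n$ is tight, then $w_j=O(\beta_{n_j})$. Intervals of vanishing length then carry mass at least $p$. Hence no normalization has an atomless limit, and in particular none has a non-degenerate Gaussian limit.

\begin{example}\label{ex:weak}
There is a stationary finite-alphabet field on $\Z^2$ with a computable law and the following properties.
\begin{itemize}
\item[(i)] $X_S$ and $X_T$ are independent whenever $|S|+|T|<2^{\dist(S,T)^{3/2}}$. In particular, the $\alpha$-, $\beta$- and $\phi$-mixing coefficients between $X_S$ and $X_T$ are always at most $(|S|+|T|)2^{-\dist(S,T)^{3/2}}$.
\item[(ii)] The field splits at scales $(n_j,w_j)$ with $w_j\ge n_j\sqrt{\log n_j}/150$.
\end{itemize}
The construction is given in Section \ref{sec:example}.
\end{example}

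We therefore ask for mixing that is uniform in the sizes of the sets, as it is for sequences. Bradley \cite{Bradley} showed that, for stationary fields with $d\ge2$, this uniform version of $\phi$-mixing or $\beta$-mixing is equivalent to finite dependence.

\begin{definition}
For an integer $k\ge1$, the field is \emph{$k$-dependent} if $X_S$ and $X_T$ are independent whenever $\dist(S,T)>k$. It is \emph{finitely dependent} if it is $k$-dependent for some $k$.
\end{definition}

For a stationary $k$-dependent field on $\Z^2$, let
\[
h_1\triangleq H\big(X_{[0,k)\times\{0\}}\ \big|\ X_v,\ v\notin[0,k)\times[0,\infty)\big).
\]
This is the entropy rate of a vertical strip of width $k$ given its complement. Define $h_2$ by exchanging the two axes. Our main theorem is the following.

\begin{theorem}\label{thm:clt}
Let $X$ be a stationary $k$-dependent field on $\Z^2$ with a finite alphabet, and let $\tau\triangleq2kh-h_1-h_2$. Then $H(X_{\Lambda_n})=hn^2+\tau n+o(n)$, the limit $\sigma^2\triangleq\lim_n\var(I(\Lambda_n))/n^2$ exists in $[0,\infty)$, and
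\[
\frac{I(\Lambda_n)-hn^2}{n}\rightarrow_d N(\tau,\sigma^2).
\]
If the law of $X$ is computable, then also $\var(K(X_{\Lambda_n}))/n^2\to\sigma^2$ and
\[
n\left(\frac{K(X_{\Lambda_n})}{n^2}-h\right)\rightarrow_d N(\tau,\sigma^2).
\]
\end{theorem}

No positivity, continuity or Markov approximation of the conditional probabilities is assumed. The limit need not be centered, because the perimeter of a square has the same order as the fluctuations. The theorem also gives the second-order term in the compression of such fields.

\begin{corollary}
Let $X$ be a stationary $k$-dependent finite-alphabet field on $\Z^2$, and let $0<\epsilon<1$. Let $N_n$ be the smallest size of a set of patterns on $\Lambda_n$ with probability at least $1-\epsilon$. Then, with $\Phi$ the standard normal distribution function,
\[
\log N_n=hn^2+\big(\tau+\sigma\Phi^{-1}(1-\epsilon)\big)n+o(n).
\]
\end{corollary}
\begin{proof}
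At most $2^t$ patterns have information at most $t$. A set of at most $2^{t-\sqrt n}$ patterns has probability at most $P(I(\Lambda_n)\le t)+2^{-\sqrt n}$. Now apply Theorem \ref{thm:clt}.
\end{proof}

We next give finite-sample bounds. The tail bound uses a variant of the stability condition of \cite{AM}.

\begin{definition}
The field is \emph{$M$-stable} if $I(\{v\}\mid T)\le M$ almost surely, for every site $v$ and finite set $T$.
\end{definition}

\begin{theorem}\label{thm:conc}
Let $X$ be a $k$-dependent field on $\Z^2$ with $l$ symbols, not necessarily stationary.
\begin{itemize}
\item[(a)] $\var(I(\Lambda_n))\le Cn^2$, where $C$ depends only on $k$ and $l$.
\item[(b)] If $X$ is $M$-stable, there is $C$ depending only on $k,l,M$ such that, for all $n$ and $t>0$,
\[
P\big(|I(\Lambda_n)-H(X_{\Lambda_n})|\ge t\big)\le2e^{-t^2/(Cn^2)}.
\]
If the law is also computable, there is $C_0$ depending only on the law and on $\mathcal U$ such that
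\[
P\big(|K(X_{\Lambda_n})-H(X_{\Lambda_n})|\ge2t+2\log n+C_0\big)\le2e^{-t^2/(Cn^2)}+2^{-t}.
\]
\end{itemize}
\end{theorem}

Our last result shows that, above dimension two, the fluctuations can be nearly as large as the surface of the cube.

\begin{theorem}\label{thm:high}
Let $d\ge3$.
\begin{itemize}
\item[(a)] Every finitely dependent finite-alphabet field on $\Z^d$ satisfies $\var(I(\Lambda_n))=O(n^{2d-2})$. If its law is computable, the same bound holds for $K(X_{\Lambda_n})$.
\item[(b)] There is a stationary $1$-dependent finite-alphabet field on $\Z^d$, with a computable law, that splits at scales $(n_j,w_j)$ with $w_j\ge n_j^{d-1}/(\log n_j)^{20d}$.
\end{itemize}
\end{theorem}

\begin{remark}
Computability is used only to pass from $I$ to $K$. For an arbitrary law, the statements about $K$ hold if the machine has the law as an oracle. We do not settle whether, without the oracle, $(K(X_{\Lambda_n})-\E K(X_{\Lambda_n}))/n$ is asymptotically Gaussian for every stationary finitely dependent planar field.
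\end{remark}

\section{Proof}

Unless stated otherwise, $C$ denotes a constant that depends only on $d,k,l$ and may change from line to line. Intervals of sites consist of integers.

\subsection{Background on Kolmogorov complexity}

The following standard fact reduces every statement about $K$ to the corresponding statement about $I$.

\begin{lemma}\label{lem:K}
If the law of $X$ is computable, there is $C_0\ge0$ such that $K(X_{\Lambda_n})\le I(\Lambda_n)+2\log n+C_0$ for all $n$. Moreover, $P(K(X_{\Lambda_n})\le I(\Lambda_n)-t)\le2^{-t}$. In particular, $\|K(X_{\Lambda_n})-I(\Lambda_n)\|_2=O(\log n)$.
\end{lemma}
\begin{proof}
For the first bound, apply the coding theorem \cite[Chapter 4]{LV} to the semimeasure that gives mass $P(x)/(n(n+1))$ to each pattern $x$ on $\Lambda_n$. Kraft's inequality gives $\E\,2^{I(\Lambda_n)-K(X_{\Lambda_n})}\le1$, and the second bound follows from Markov's inequality.
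\end{proof}

\subsection{Background information on random fields}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] For finite $S,T$ we have $0\le I(S\mid T)\le|S|\log l+Y$ for some $Y\ge0$ with $\|Y\|_2\le3$. In particular, $\|I(S\mid T)\|_2\le(3+\log l)|S|$.
\item[(b)] If $\E\,2^{-Y}\le2^a$ with $a\ge0$, then $\E|Y|\le\E Y+2a+3$.
\end{itemize}
\end{lemma}
\begin{proof}
Summing over the patterns on $S$ gives $\E\,2^{I(S\mid T)}\le l^{|S|}$. Hence $P(I(S\mid T)>|S|\log l+t)\le2^{-t}$, which proves (a). In (b) we have $P(Y<-a-t)\le2^{-t}$, so the negative part of $Y$ has mean at most $a+1/\ln2$.
\end{proof}

\begin{lemma}\label{lem:ES}
Suppose that each $X_v$ is a function of independent variables attached to the sites within distance $r$ of $v$, where $1\le r\le n$. Then $\var(I(\Lambda_n))\le Cn^dr^{2d}$, with $C$ depending only on $d$ and $l$.
\end{lemma}
\begin{proof}
Resampling the variable at one site preserves the law of $X$, and changes $X$ only in a cube $B$ of side $2r+1$. Write $I(\Lambda_n)=I(\Lambda_n\setminus B)+I(\Lambda_n\cap B\mid\Lambda_n\setminus B)$. The first term does not change. The second changes by at most $Cr^d$ in $L^2$, by Lemma \ref{lem:basic}. The Efron--Stein inequality \cite{Steele} bounds the variance by half the sum of the mean squared changes, and at most $(3n)^d$ sites contribute.
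\end{proof}

\begin{theorem}[\cite{Rosen}]\label{thm:rosen}
Let $\{f_v\}_{v\in\Z^2}$ be a bounded, stationary, finitely dependent real field. Then $n^{-1}\sum_{v\in\Lambda_n}(f_v-\E f_v)$ converges in distribution to $N(0,\sum_v\cov(f_0,f_v))$, and its variance converges to that of the limit.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

We first outline the argument. We approximate $I(\Lambda_n)$ by a combination of the informations of blocks of sides about $s$ and $2s$, chosen so that their boundary terms cancel. When $s$ doubles, the remainder changes by a sum of local terms that are almost nonnegative. Their $L^1$ norms are therefore controlled by their means, and the means telescope over the scales. Separately, a square of side $4s$ can influence the remainder by only $O(s)$ bits. Pairing these $L^1$ and $L^\infty$ estimates bounds the variance of the remainder with no loss from the number of scales.

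Stationarity is not used until Section \ref{ssec:limit}.

\subsubsection{Decomposition into scales}

Fix $n$, put $\Lambda=\Lambda_n$, and write $I_\Lambda(S)=I(S\cap\Lambda)$ and $I_\Lambda(S\mid T)=I(S\cap\Lambda\mid T\cap\Lambda)$. For $a,b\ge2k$ define
\[
R(a,b)\triangleq[k,a)\times[k,b),\qquad A(a,b)\triangleq\frac1{ab}\sum_{v\in\Z^2}I_\Lambda(v+R(a,b)),\qquad A_s\triangleq A(s,s).
\]
For $z\in[0,s)^2$, the blocks $z+sx+R(s,s)$, $x\in\Z^2$, are at mutual distance greater than $k$. They therefore carry independent patterns. Let $\mathcal G_{s,z}$ be the grid that forms the complement of their union. Then
\begin{equation}\label{eq:Gamma}
\Gamma_s\triangleq I(\Lambda)-A_s=\frac1{s^2}\sum_{z\in[0,s)^2}I_\Lambda(\mathcal G_{s,z}\mid\mathcal G_{s,z}^c).
\end{equation}
Our approximation and its remainder are
\[
J_s\triangleq2A_{2s}-A_s,\qquad Z_s\triangleq I(\Lambda)-J_s=2\Gamma_{2s}-\Gamma_s.
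\]
A site lies in $\mathcal G_{s,z}$ for at most a fraction $2k/s$ of the shifts $z$. Hence Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:top}
\|Z_s\|_2\le Cn^2/s.
\end{equation}

The rectangle $R(2a,b)$ consists of two translates of $R(a,b)$ and the gap between them. Let
\[
E(b)\triangleq[0,k)\times[k,b),\qquad N(a,b)\triangleq\big([k-a,0)\cup[k,a)\big)\times[k,b),
\]
and let $G_v(a,b)\triangleq I_\Lambda(v+E(b)\mid v+N(a,b))$ be the information in a gap given its two sides. The two sides are independent, so summing over translates gives
\[
A(2a,b)-A(a,b)=\frac1{2ab}\sum_vG_v(a,b).
\]
In this section a prime denotes the same quantity with the axes exchanged. Doubling first the width and then the height, we obtain
\begin{equation}\label{eq:D}
D_s\triangleq A_{2s}-A_s=\frac1{2s^2}\sum_vG_v(s,s)+\frac1{4s^2}\sum_vG'_v(s,2s)\ge0.
\end{equation}
Finally, we compare a long gap with its two halves:
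\[
u_v(a,b)\triangleq G_v(a,b)+G_{v+(0,b)}(a,b)-G_v(2a,2b).
\]
It follows from \eqref{eq:D} that
\begin{equation}\label{eq:increment}
Z_{2s}-Z_s=D_s-2D_{2s}=\frac1{8s^2}\sum_v\big(2u_v(s,s)+u'_v(s,2s)\big).
\end{equation}
Each $u_v(s,s)$ and each $u'_v(s,2s)$ is a function of the field on a square of side $4s$, and vanishes if that square misses $\Lambda$. We call the remaining ones the \emph{terms of scale $s$}. There are at most $C(n+s)^2$ of them, and each has $L^2$ norm at most $Cs$.

\subsubsection{Variance of the remainder}

Define $\Delta_s\triangleq s^{-1}\sum_u(\E|u|+1)$, where the sum is over the terms of scale $s$.

\begin{lemma}\label{lem:budget}
If $s\ge2k$ and $t=2^is$ with $i\ge1$, then
\[
\Delta_s+\Delta_{2s}+\dots+\Delta_{t/2}\le8(s\,\E D_s-t\,\E D_t)+C(n^2/s+t).
\]
\end{lemma}
\begin{proof}
Every term has the form $u=I(E_1\mid N_1)+I(E_2\mid N_2)-I(E\mid N)$. Here $N\supset N_1\cup N_2$, the set $E$ is disjoint from $N$, and $E$ is the disjoint union of $E_1$, $E_2$ and at most $k^2$ other sites. Therefore
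\[
\E(2^{-u}\mid X_N)\le\sum_{x_E}P(x_{E_1}\mid X_{N_1})\,P(x_{E_2}\mid X_{N_2})\le l^{k^2}.
\]
Lemma \ref{lem:basic}(b) gives $\E|u|+1\le\E u+C$. The right side is positive, so we may double it for the unprimed terms. By \eqref{eq:increment},
\[
\Delta_s\le8(s\,\E D_s-2s\,\E D_{2s})+C(n+s)^2/s.
\]
Summing over $s,2s,\dots,t/2$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:area}
Let $B$ be a square of side $4s$, and let $O$ be the set of sites at distance greater than $k$ from $B$. Each of $Z_s$ and $Z_{2s}$ can be written as $W+Y$, where $W$ is a function of $X_O$ and $|Y|\le Cs+Y^*$ with $\|Y^*\|_2\le C$. If $X$ is $M$-stable, then $|Y|\le CMs$.
\end{lemma}
\begin{proof}
Let $\partial B=\Z^2\setminus(B\cup O)$. Since $X_B$ and $X_O$ are independent, every finite set $S$ satisfies
\[
I(S)=I(S\cap O)+I(S\cap B)+I(S\cap\partial B\mid S\setminus\partial B).
\]
Let $\mathcal G=\mathcal G_{t,z}$ with $t\in\{s,2s,4s\}$. Apply this identity to $\Lambda$ and to $\Lambda\setminus\mathcal G$, and subtract:
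\begin{align*}
I_\Lambda(\mathcal G\mid\mathcal G^c)={}&I_\Lambda(O\cap\mathcal G\mid O\setminus\mathcal G)+I_\Lambda(B\cap\mathcal G\mid B\setminus\mathcal G)\\
&+I_\Lambda(\partial B\mid B\cup O)-I_\Lambda\big(\partial B\setminus\mathcal G\mid(B\cup O)\setminus\mathcal G\big).
\end{align*}
The first term is a function of $X_O$. Each of the other three is the conditional information of a set of at most $Cs$ sites. Apply Lemma \ref{lem:basic}(a) to them, average over $z$ as in \eqref{eq:Gamma}, and form $2\Gamma_{2s}-\Gamma_s$ and $2\Gamma_{4s}-\Gamma_{2s}$. In the stable case use instead $I(S\mid T)\le M|S|$, which follows from the chain rule.
\end{proof}

Let $u$ be a term of scale $s$, and apply Lemma \ref{lem:area} to its square. The part $W$ is independent of $u$. Hence
\[
|\cov(u,Z_s+Z_{2s})|\le Cs\,\E|u|+C\|u\|_2\le Cs(\E|u|+1).
\]
Together with \eqref{eq:increment}, this gives
\[
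|\var(Z_{2s})-\var(Z_s)|=|\cov(Z_{2s}-Z_s,Z_s+Z_{2s})|\le C\Delta_s.
\]
Let $t$ be the first of $s,2s,4s,\dots$ that is at least $n^{3/2}$. Then $\var(Z_t)\le Cn$ by \eqref{eq:top}. Lemma \ref{lem:budget} now yields the main estimate
\begin{equation}\label{eq:key}
\var(Z_s)\le C\big(s\,\E D_s-t\,\E D_t\big)+C\big(n^2/s+n^{3/2}\big).
\end{equation}

\subsubsection{Passing to the limit}\label{ssec:limit}

Assume now that $X$ is stationary, and let $g(a,b)\triangleq H(X_{E(b)}\mid X_{N(a,b)})$. Expand this entropy by the chain rule over the rows of $E(b)$, from the bottom. Conditioning reduces entropy, so every row contributes at least $h_1$. If $a>r+k$, a row at distance more than $r$ from both ends contributes at most the entropy defining $h_1$, with the conditioning restricted to sites within distance $r$ of that row. This upper bound decreases to $h_1$ as $r\to\infty$. Hence $g(a,b)/b\to h_1$ as $a,b\to\infty$, and
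\[
\gamma_s\triangleq\frac{g(s,s)}{2s}+\frac{g'(s,2s)}{4s}\longrightarrow\gamma\triangleq\frac{h_1+h_2}2\qquad(s\to\infty).
\]

For fixed $s$, \eqref{eq:D} shows that $s\,\E D_s/n^2\to\gamma_s$ as $n\to\infty$. The same chain rule shows that $\E G_v(a,b)$ is at least $h_1$ times the number of rows of $v+E(b)$ that are contained in $\Lambda$. For $n\ge k$ these numbers sum over $v$ to $(b-k)n(n-k+1)$. Consequently, for every $t\ge2k$,
\[
t\,\E D_t\ge\gamma(1-k/t)(n-k)^2.
\]
Substituting both facts in \eqref{eq:key}, we find
\begin{equation}\label{eq:small}
\delta_s^2\triangleq\limsup_{n\to\infty}\frac{\var(Z_s)}{n^2}\le C(\gamma_s-\gamma)+\frac Cs\longrightarrow0\qquad(s\to\infty).
\end{equation}

For fixed $s$, the field
\[
f_v\triangleq\frac1{2s^2}I(v+R(2s,2s))-\frac1{s^2}I(v+R(s,s))
\]
is stationary and finitely dependent, and almost surely takes finitely many finite values. The difference $J_s-\sum_{v\in\Lambda}f_v$ is a sum of $O(n)$ boundary terms. They have bounded second moments and a bounded range of dependence, so the difference has variance $O(n)$. By Theorem \ref{thm:rosen}, there is $\sigma_s\ge0$ such that $(J_s-\E J_s)/n\rightarrow_dN(0,\sigma_s^2)$, with convergence of the variances.

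Since $I(\Lambda)=J_s+Z_s$, we have $|\sigma_s-\sigma_r|\le\delta_s+\delta_r$. Thus $\sigma_s$ converges to some $\sigma<\infty$. Letting $n\to\infty$ and then $s\to\infty$, we conclude from \eqref{eq:small} that
\[
\frac{\var(I(\Lambda_n))}{n^2}\to\sigma^2,\qquad\frac{I(\Lambda_n)-H(X_{\Lambda_n})}n\rightarrow_dN(0,\sigma^2).
\]

It remains to compute the mean. Let $F(s)\triangleq H(X_{R(s,s)})$. Cutting $R(2s,2s)$ into four independent blocks gives $F(2s)=4F(s)+2g(s,s)+g'(s,2s)$. Equivalently,
\[
\frac{F(2s)}{(2s)^2}-\frac{F(s)}{s^2}=\frac{\gamma_s}s.
\]
Summing along $s,2s,4s,\dots$ gives $h-F(s)/s^2=(2\gamma+o(1))/s$. With $s=n+k$ this becomes $H(X_{\Lambda_n})=hn^2+\tau n+o(n)$. The statements about $K$ follow from Lemma \ref{lem:K}. \qed

\subsection{Proof of Theorem \ref{thm:conc}}

Write $I(\Lambda)=J_{2k}+Z_{2k}$. The variable $J_{2k}$ is a sum of at most $Cn^2$ terms with bounded second moments. These terms can be split into at most $C$ families, each consisting of independent variables. Hence $\var(J_{2k})\le Cn^2$. Also $\E D_{2k}\le Cn^2$ and $\E D_t\ge0$, so \eqref{eq:key} gives $\var(Z_{2k})\le Cn^2$. This proves (a).

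For (b), let the constants also depend on $M$. Fix $\lambda\ne0$ and write $\psi(Y)\triangleq\ln\E e^{\lambda(Y-\E Y)}$. The terms of $J_{2k}$ are now bounded, so H\"older's inequality and Hoeffding's lemma give $\psi(J_{2k})\le C\lambda^2n^2$.

Let $r$ be the first of $2k,4k,8k,\dots$ that is at least $\min(n,1/|\lambda|)$. Stability and \eqref{eq:Gamma} give $|Z_r|\le Cn^2/r$. Hence $\psi(Z_r)\le C\lambda^2n^2$. This is immediate if $r\ge1/|\lambda|$, and it follows from Hoeffding's lemma if $r\ge n$.

Consider a scale $s<r$ in this sequence, so that $|\lambda|s<1$. For $\theta\in[0,1]$, put $Z^\theta=(1-\theta)Z_s+\theta Z_{2s}$. Let $\E_\theta$ be the expectation under the law with density proportional to $e^{\lambda Z^\theta}$. Let $u$ be a term of scale $s$ with square $B$, and write $Z^\theta=W+Y$ as in Lemma \ref{lem:area}. The tilted law of $X_B$ has density
\[
\frac{\E(e^{\lambda W}e^{\lambda Y}\mid X_B)}{\E(e^{\lambda W}e^{\lambda Y})}\in\big[e^{-C|\lambda|s},e^{C|\lambda|s}\big],
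\]
because $W$ is independent of $X_B$. Thus $|\E_\theta u-\E u|\le C|\lambda|s\,\E|u|$. By \eqref{eq:increment},
\[
\Big|\frac d{d\theta}\psi(Z^\theta)\Big|=|\lambda|\,\big|\E_\theta(Z_{2s}-Z_s)-\E(Z_{2s}-Z_s)\big|\le C\lambda^2\Delta_s.
\]
By Lemma \ref{lem:budget}, the sum of $\Delta_s$ over these scales is at most $Cn^2$. Hence $\psi(Z_{2k})\le C\lambda^2n^2$.

Both bounds hold for every $\lambda$, so the Cauchy--Schwarz inequality gives $\psi(I(\Lambda))\le C\lambda^2n^2$. Chernoff's bound proves the first inequality in (b), and Lemma \ref{lem:K} gives the second. \qed

\subsection{Proof of Theorem \ref{thm:high}}

\subsubsection{Upper bound}

For $s=2k,4k,\dots$, let $B_s$ be the set of $v\in\Lambda_n$ none of whose coordinates is congruent modulo $s$ to an element of $(-k,0]$. Then $B_s\subset B_{2s}$, and $B_s=\Lambda_n$ once $s\ge n+k$. The variable $I(B_{2k})$ is a sum of at most $n^d$ independent terms of $L^2$ norm at most $C$. For $s<n+k$, the difference $I(B_{2s})-I(B_s)$ is a sum of at most $C(n/s)^d$ independent terms, one for each block of $B_{2s}$. Each is the conditional information of at most $Cs^{d-1}$ sites. Therefore
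\[
\sqrt{\var(I(\Lambda_n))}\le Cn^{d/2}+C\sum_{s<n+k}(n/s)^{d/2}s^{d-1}\le Cn^{d-1},
\]
where the sum is over our dyadic scales and we used $d\ge3$. Lemma \ref{lem:K} completes the proof of (a).

\medskip
We now outline the proof of (b). A \emph{switch} is a rare hidden event that imposes nearly $L^{d-1}$ parity checks on a cube of side $L$. The checks have connected supports that all meet each other, so two separated sets cannot both detect the switch. We need switches of infinitely many sizes in one stationary field with a finite alphabet. They cannot simply share bits, because checks of different sizes could then cancel. Instead, each level of our field stores a much sparser field, and that field carries the next level.

Sections \ref{ssec:wires} and \ref{ssec:switch} hold for every $d\ge2$. From now on, constants depend only on $d$.

\subsubsection{Wires}\label{ssec:wires}

Fix integers $c,m\ge1$, and identify the finite field $\F$ of size $2^m$ with $\{0,1\}^m$ as an additive group. Some sites are designated as \emph{points}. Each point carries one bit in each of finitely many \emph{layers}, and the number of layers depends only on $d$. Initially the bits are independent and uniform.

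A \emph{cell} is a cube $Q(z,p)\triangleq z+cp+[0,c)^d$, with $z,p\in\Z^d$. It is \emph{full} if it contains at least $m$ points. The \emph{symbol} of a full cell in a given layer is the element of $\F$ formed by the bits of that layer at its first $m$ points, in lexicographic order.

A \emph{wire} is a finite list of pairs (cell, layer), in which cells with the same layer are disjoint and the union of all the cells is connected. It is \emph{live} if all its cells are full, and its \emph{value} is then the sum of its symbols. To \emph{write} $y\in\F$ on a live wire, we change its first symbol so that the value becomes $y$. Writing on a wire that is not live does nothing. Two wires are \emph{disjoint} if they never use the same layer at the same site, and we only write on pairwise disjoint wires.

Writing $y$ has the same effect on the law of the bits as conditioning the value to be $y$. In particular, writing an independent uniform value does not change the law. We say that a set \emph{traces} a wire if it meets every cell of the wire.

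\begin{lemma}\label{lem:wire}
Fix the points, the wires and the written values. The law of the bits in a set $S$ is unchanged if we omit the wires that $S$ does not trace, and it depends on the points only within distance $c$ of $S$. If $\dist(S,T)>2c$, the bits in $S$ and in $T$ are independent.
\end{lemma}
\begin{proof}
Different wires use different bits, so it suffices to consider one live wire. Given its value, any proper subfamily of its symbols is independent and uniform. The cells of a wire traced by $S$ lie within distance $c$ of $S$. This proves the first claim, and also the second when $S\cup T$ does not trace the wire. Two overlapping or adjacent cells have a union of diameter less than $2c$. So if $S\cup T$ traces the wire, connectivity implies that one of $S$ and $T$ does not meet it.
\end{proof}

\subsubsection{Switches}\label{ssec:switch}

Let $q\le2^m$ be a multiple of $32$, and put $L\triangleq cq$ and $U\triangleq[0,q)^{d-1}$. For $z\in\Z^d$ and $u\in U$, the wire $\omega(z,u)$ consists of the cells $Q(z,p)$ with $p$ on the following $d$ lines of $[0,q)^d$:
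\begin{itemize}
\item the line in direction $d$ through $(u,0)$;
\item for each $i<d$, the line in direction $i$ through $(u,u_i)$.
\end{itemize}
The cell $Q(z,p)$ on the line in direction $i$ is used in the layer $(i,\lfloor32p/q\rfloor)$, with the floor taken coordinatewise. Each of the $d$ lines determines $u$, so the wires with the same $z$ are disjoint. The choice of layers makes $\omega(z,u)$ and $\omega(z',u')$ disjoint when $\|z-z'\|_\infty\ge L/32$. If $u$ and $u'$ differ only in coordinate $i$, then $\omega(z,u)$ and $\omega(z,u')$ both contain the cell $Q(z,(u',u_i))$, in different layers.

Identify $[0,q)$ with a subset of $\F$. Let $\mathcal P$ be the space of functions $U\to\F$ given by polynomials of degree less than $q/4$ in each variable. The \emph{syndrome} of $y\in\F^U$ is the linear form $f\mapsto\sum_uf(u)y_u$ on $\mathcal P$. There are $2^w$ syndromes, where
\[
w\triangleq m(q/4)^{d-1}.
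\]

Fix a syndrome $\xi$. Each site is a \emph{candidate} independently with probability $L^{-d}$. A candidate is a \emph{switch} if there is no other candidate within distance $L/32$. Each switch $z$ independently draws a uniform word $y\in\F^U$ with syndrome $\xi$, and writes $y_u$ on $\omega(z,u)$ for every $u\in U$. The candidates and the words are not recorded in the field.

\begin{lemma}\label{lem:switch}
Fix the points, and average over the candidates and the words. The law of the bits in $S$ depends on the points only within distance $c$ of $S$. If $\dist(S,T)>2c$, the bits in $S$ and in $T$ are independent.
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:wire}. For the second we need two facts about nonzero $f,g\in\mathcal P$.
\begin{itemize}
\item[(P1)] If $t\in\Z^{d-1}$ and $\|t\|_\infty\le q/4$, there is $u\in U$ with $u+t\in U$, $f(u)\ne0$ and $g(u+t)\ne0$.
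\item[(P2)] The support of $f$ is connected under moves that change one coordinate.
\end{itemize}
For (P1), choose the coordinates of $u$ one at a time. At least $3q/4$ values keep both coordinates in range. Fewer than $q/4$ values turn $f$ into the zero polynomial in the remaining variables, and the same holds for $g$. Fact (P2) is trivial for one variable. In general, the support of each nonzero slice $f(u_1,\cdot)$ is connected by induction, and any two of these supports intersect by (P1) with $t=0$.

Let $U_S(z)$ be the set of $u$ such that $S$ traces $\omega(z,u)$. We say that $S$ \emph{sees} $z$ if $U_S(z)$ contains the support of a nonzero element of $\mathcal P$. These notions are deterministic.

We claim that if $S$ sees $z$ and $T$ sees $z'$, then $\|z-z'\|_\infty>L/16$. Otherwise there is $t\in\Z^d$ with $\|t\|_\infty\le q/16$ such that $Q(z,p)$ and $Q(z',p+t)$ overlap for every $p$. Apply (P1) with the first $d-1$ coordinates of $t$. It gives a wire traced by $S$ and a wire traced by $T$ whose lines in direction $d$ contain overlapping cells. This contradicts $\dist(S,T)>2c$.

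The sets $U_S(z)$ and $U_T(z)$ are disjoint, and no move of one coordinate joins them, since the two wires would share a cell. Suppose that $T$ does not see $z$. By (P2), every $f\in\mathcal P$ supported in $U_S(z)\cup U_T(z)$ is then supported in $U_S(z)$. The word $y$ is uniform on a coset of $\mathcal P^\perp$, so these functions $f$ give the only linear constraints on its restriction to $U_S(z)\cup U_T(z)$. Hence $y$ is uniform on $U_T(z)$, independently of its restriction to $U_S(z)$. The same holds with $S$ and $T$ exchanged.

No site is seen by both sets. By Lemma \ref{lem:wire}, the bits in $S$ and in $T$ are therefore independent given the switches, and each of the two conditional laws depends only on the switches seen by that set. The set of switches is $L/16$-dependent, so the claim completes the proof.
\end{proof}

The next lemma shows that a switch changes the information by order $w$. Let $n=3L$. Consider an array $X$ on $\Lambda_n$ that is a function of the bits within distance $L$ of $\Lambda_n$ and of an auxiliary random element. The auxiliary element includes the points, and is independent of the initial bits, the candidates and the words. Let $\mu_\xi$ be the law of $X$ when the syndrome is $\xi$, and let $\mu$ be its law when no switch is written. Let $a$ be the smallest median of $\lceil-\log\mu(X)\rceil$ under $\mu$. We always choose $\xi$ to be the first syndrome that maximizes
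\begin{equation}\label{eq:choice}
\mu_\xi\{x:-\log\mu_\xi(x)\le a-w/2\}.
\end{equation}

\begin{lemma}\label{lem:effect}
Consider a sequence of such arrays with $n\to\infty$, and suppose that:
\begin{itemize}
\item[(i)] $\log n=o(w)$;
\item[(ii)] the variance of $\log\mu(X)$ under $\mu$ is $o(w^2)$;
\item[(iii)] outside an event of probability $o(1)$ determined by the auxiliary element, all cells in $[L/2,5L/2]^d$ are full, and a function of $X$ not depending on $\xi$ returns the points and bits in this cube.
\end{itemize}
Put $p_0=e^{-6^d}$. Then there is $\epsilon\to0$ such that, under $\mu_\xi$, each of the events
\[
|-\log\mu_\xi(X)-a|\le2\epsilon w\qquad\text{and}\qquad-\log\mu_\xi(X)\le a-w/2
\]
has probability at least $p_0-o(1)$.
\end{lemma}
\begin{proof}
By (ii), there is $\epsilon\to0$ with $\epsilon w\to\infty$ such that $\mathcal T\triangleq\{x:|\log\mu(x)+a|\le\epsilon w\}$ satisfies $\mu(\mathcal T)\to1$.

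Only switches in $V=[-2L,4L]^d$ can affect $X$. With probability $p_0+o(1)$ there is no candidate in $V$, and then $X$ has law $\mu$. Thus $\mu_\xi\ge(p_0-o(1))\mu$ for every $\xi$. Also $\mu\{\mu_\xi>2^{\epsilon w}\mu\}\le2^{-\epsilon w}$. These bounds prove the claim for the first event.

With probability $p_0+o(1)$ there is exactly one candidate $z$ in $V$, and $z\in[L/2,3L/2]^d$. Condition on this event, and for the moment take $\xi$ uniformly at random. The word of $z$ is then uniform on $\F^U$, so $X$ again has law $\mu$. By (iii), the values of the wires $\omega(z,u)$ can be read from $X$. Hence there are functions $\varphi_z$ with $\varphi_z(X)=\xi$ with probability $1-o(1)$. Let
\[
\mathcal E_\xi\triangleq\{x\in\mathcal T:\varphi_z(x)=\xi\text{ for some }z\in[L/2,3L/2]^d\}.
\]
Then $X\in\mathcal E_\xi$ with conditional probability $1-o(1)$. On the other hand, $\sum_\xi|\mathcal E_\xi|\le n^d2^{a+\epsilon w}$. By (i) and Markov's inequality, some $\xi$ satisfies both $|\mathcal E_\xi|\le2^{a-3w/4}$ and $\mu_\xi(\mathcal E_\xi)\ge p_0-o(1)$. The elements of $\mathcal E_\xi$ with $\mu_\xi(x)<2^{-a+w/2}$ have total mass at most $2^{-w/4}$. So the maximum in \eqref{eq:choice} is at least $p_0-o(1)$.
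\end{proof}

\subsubsection{The hierarchy}

Let $m_1$ be a sufficiently large power of two, and define
\[
m_{j+1}\triangleq2^{\lfloor\sqrt{m_j}\rfloor},\qquad c_j\triangleq m_j^{10},\qquad L_j\triangleq c_{j+1}/4,\qquad q_j\triangleq L_j/c_j.
\]
When $j$ is fixed we write $m,c$ for $m_j,c_j$, and $m',c'$ for $m_{j+1},c_{j+1}$. Note that
\begin{equation}\label{eq:sizes}
\log c'\le10\sqrt m,\qquad c\le(\log c')^{20}.
\end{equation}

At level $j$, each site is a point with probability $2m/c^d$ and an \emph{anchor} with probability $(m')^4/(c')^d$, all independently. The letter $X^j_v$ records whether $v$ is a point, whether it is an anchor, and its bits if it is a point. The site is \emph{blank} if it is neither a point nor an anchor. The alphabet is the same at every level, and different levels use independent randomness. Two kinds of wires are written at level $j$, in separate layers.

First, we write switches with parameters $c_j,m_j,q_j$ and a syndrome $\xi_j$.

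Second, the anchors store the field $X^{j+1}$. The \emph{star} at $z$ is the wire formed by the cells $Q(z,p)$ such that $\|p\|_\infty\le7c'/c$ and at least one coordinate of $p$ is zero. The cell $Q(z,p)$ is used in the layer ${\rm sign}(p)\in\{-1,0,1\}^d$. Two distinct sites $z,z'$ \emph{conflict} if
\[
\|z-z'\|_\infty\le7c'\quad\text{and}\quad|z_i-z'_i|<c\text{ for some }i.
\]
If $Q(z,p)$ and $Q(z',p')$ overlap, with $z\ne z'$ and ${\rm sign}(p)={\rm sign}(p')$, then $z$ and $z'$ conflict. An anchor is \emph{free} if it conflicts with no other anchor. The stars of free anchors are therefore disjoint.

Each anchor $z$ independently \emph{picks} a uniform non-blank site $v$ of $X^{j+1}$ within distance $c'$. If $z$ is free, it writes the message $(v-z,X^{j+1}_v)$ on its star. It writes a null message if there is no site to pick. By \eqref{eq:sizes}, the messages can be encoded as distinct elements of $\F$. All these rules commute with translations.

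\begin{lemma}\label{lem:hide}
If $X^{j+1}$ is $4c'$-dependent, or if no stars are written at level $j$, then $X^j$ is $4c$-dependent.
\end{lemma}
\begin{proof}
Let $\dist(S,T)>4c$, and condition on the points and anchors of level $j$. The layers of the switches and of the stars are then independent. Lemma \ref{lem:switch} treats the former.

If $\|z-z'\|_\infty\le6c'$, the stars at $z$ and $z'$ both contain the site $(z_1,z'_2,\dots,z'_d)$. Hence the sites whose stars are traced by $S$ are at distance greater than $6c'$ from those whose stars are traced by $T$. The two families of messages depend on $X^{j+1}$ on sets at distance greater than $4c'$, so they are independent. By Lemma \ref{lem:wire}, the bits in $S$ and in $T$ are conditionally independent.

Every site that conflicts with $z$ lies within distance $c$ of the star at $z$. So the conditional law of $X^j_S$ depends only on the points and anchors within distance $2c$ of $S$, and likewise for $T$. These two neighborhoods are disjoint, and the lemma follows.
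\end{proof}

Let $X^{[J]}$ be the field $X^1$ obtained when level $J$ has switches but no stars. It is stationary, and it is $4c_1$-dependent by Lemma \ref{lem:hide}.

A cube that traces the star at $z$ contains all sites within distance $c'$ of $z$. By Lemma \ref{lem:wire}, the law of $X^j$ on a cube is thus determined by the law of $X^{j+1}$ on the same cube. If the side of the cube is at most $c_{j+1}$, the stars of level $j$ do not affect this law at all. Consequently, all the fields $X^{[J]}$ with $J\ge j$ have the same law on cubes of side $c_{j+1}$. They converge in law to a stationary $4c_1$-dependent field $X$.

We choose $\xi_1,\xi_2,\dots$ successively, by applying rule \eqref{eq:choice} to the switches of level $j$ and the restriction of $X^{[j]}$ to $\Lambda_{n_j}$, where $n_j\triangleq3L_j$. All the probabilities involved are rational and can be found by finite enumeration. Hence the law of $X$ is computable.

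\subsubsection{Decoding}

Fix $J$. We generate the picks from iid variables attached to the sites. The \emph{skeleton} consists of these variables, the points and the anchors, at all levels. It does not include the bits, the candidates or the words.

\begin{lemma}\label{lem:decode}
For every $j\le J$ and every site $v$, there are an estimate $\hat X^j_v$ and an event ``$v$ is $j$-bad'' with the following properties.
\begin{itemize}
\item[(a)] The estimate is a function of $X^1$ within distance $20c_j$ of $v$, and does not depend on the syndromes.
\item[(b)] The event is determined by the skeleton within distance $20c_j$ of $v$, and has probability at most $2^{-m_j/8}$.
\item[(c)] If $v$ is not $j$-bad, then $\hat X^j_v=X^j_v$ and the cell $v+[0,c_j)^d$ is full at level $j$.
\end{itemize}
\end{lemma}
\begin{proof}
By Chernoff's bound, a cell of level $j$ fails to be full with probability at most $e^{-m_j/4}$. For $j=1$ we take this as the bad event, with $\hat X^1=X^1$.

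Suppose the lemma holds for some $j<J$, and let $V=v+[-10c',10c']^d$. We declare $v$ to be $(j+1)$-bad if one of the following occurs:
\begin{itemize}
\item[(B1)] the cell $v+[0,c')^d$ is not full at level $j+1$;
\item[(B2)] $V$ contains $m'$ sites that are $j$-bad and at mutual distances greater than $40c$;
\item[(B3)] $v$ is not blank at level $j+1$, and fewer than $(m')^2$ free anchors of level $j$ pick it.
\end{itemize}
To define $\hat X^{j+1}_v$, treat $\hat X^j$ as if it were $X^j$. Find the free anchors within distance $c'$ of $v$ whose stars are live, and read their messages. Return the first letter that more than $(m')^2/2$ of them report for $v$, and return the blank if there is none. The estimate and the event have the required ranges.

We first prove (c). If (B2) fails, the $j$-bad sites of $V$ are covered by at most $m'$ balls of radius $40c$. Call a site $z$ within distance $c'$ of $v$ \emph{exposed} if, for some $i$, the coordinate $z_i$ is within $41c$ of the $i$th coordinate of one of their centers. If $z$ is not exposed, then its star and the sites that conflict with it contain no $j$-bad site. Its star is then live, and the decoder correctly determines whether $z$ is a free anchor and, if so, its message.

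Any two free anchors within distance $c'$ of $v$ differ by at least $c$ in every coordinate. So at most $83dm'$ of them are exposed, both in $X^j$ and in $\hat X^j$. A false letter thus receives at most $83dm'$ reports. If (B3) also fails, a true non-blank letter receives at least $(m')^2-83dm'$ reports. This proves (c).

We now prove the bound in (b). Bad events at sites more than $40c$ apart are independent. By \eqref{eq:sizes}, (B2) has probability at most $(|V|2^{-m/8})^{m'}\le2^{-m'}$.

For (B3), condition on $v$ being non-blank at level $j+1$. By Chernoff's bound, the following hold outside an event of probability $3\cdot2^{-m'}$. The cube $V$ contains at most $Cm'$ non-blank sites of level $j+1$. It contains at most $C(m')^4$ anchors of level $j$. At least $(m')^4$ of these anchors are within distance $c'$ of $v$.

Given their number $N\le C(m')^4$, the anchors in $V$ are a uniform sample without replacement. Suppose that at least $2m'$ of them conflict with other anchors in $V$. Two-coloring a spanning forest of the conflict graph, we find $m'$ anchors each of which conflicts with one of the remaining $N-m'$. A site conflicts with at most a fraction $Cc/c'$ of $V$. By a union bound, this has probability at most
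\[
N^{m'}(CNc/c')^{m'}\le\big(Cc/(m')^2\big)^{m'}\le2^{-m'}.
\]
Otherwise there are at least $(m')^4/2$ free anchors within distance $c'$ of $v$. Each picks $v$ independently with probability at least $1/(Cm')$. The probability that fewer than $(m')^2$ do so is at most $2^{-m'}$.

In total, $v$ is $(j+1)$-bad with probability at most $e^{-m'/4}+6\cdot2^{-m'}\le2^{-m'/8}$.
\end{proof}

\subsubsection{Lower bound}

On $\Lambda_{n_j}$ the field $X$ has the law of $X^{[j]}$. We apply Lemma \ref{lem:effect} to the switches of level $j$ in $X^{[j]}$. By \eqref{eq:sizes}, for large $j$,
\[
\frac w4=\frac{m_j}4\Big(\frac{n_j}{12c_j}\Big)^{d-1}\ge\frac{n_j^{d-1}}{(\log n_j)^{20d}}.
\]
This gives (i).

The letter $X^i_v$ depends only on $X^{i+1}$ and on the randomness of level $i$ within distance $Cc_{i+1}$ of $v$. Hence $X^{[j]}_v$ depends on the bits of level $j$ only within distance $Cc_j\le L_j$, as the lemma requires. When the switches of level $j$ are omitted, Lemma \ref{lem:ES} applies with $r=Cc_j$. It bounds the variance in (ii) by $Cn_j^dc_j^{2d}=n_j^{d+o(1)}$. This is $o(w^2)$, because $d<2d-2$.

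Condition (iii) follows from Lemma \ref{lem:decode}, since $20c_j<L_j/2$ and $n_j^d2^{-m_j/8}\to0$.

Lemmas \ref{lem:effect} and \ref{lem:K} now show that $X$ splits at scales $(n_j,w/4)$. Finally, group the sites into cubes of side $4c_1$, and regard the pattern on each cube as one letter. The new field is stationary, computable and $1$-dependent. Since $4c_1$ divides $n_j$, it splits at scales $(n_j/(4c_1),w/4)$. Discarding finitely many $j$ proves (b). \qed

\subsection{Proof of Example \ref{ex:weak}}\label{sec:example}

Let $\{\eta_v\}_{v\in\Z^2}$ be iid fair bits. A site $v$ is a point of level $j\ge0$ if $j$ is the smallest nonnegative integer with $\eta_{v+(j,0)}=1$. Almost surely, every site is a point of exactly one level. Nothing is written at level $0$. At each level $j\ge1$ we write independent switches, with $r_1=8$ and
\[
c_j=r_j^4,\qquad m_j=r_j^7,\qquad q_j=2^{8r_j^6}=2^{(4c_j)^{3/2}},\qquad r_{j+1}=L_j=c_jq_j.
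\]
The letter $X_v$ consists of $\eta_v$ and the bits at $v$. The field is stationary and has a finite alphabet.

A set that traces a wire of level $j$ has at least $q_j$ sites. So only finitely many levels affect the law on a finite set. In particular, the levels above $j$ do not affect the law on $\Lambda_{n_j}$, where $n_j=3L_j$. We choose the syndromes successively by rule \eqref{eq:choice}, and the law is then computable.

To prove (i), let $\rho=\dist(S,T)$ and suppose that $|S|+|T|<2^{\rho^{3/2}}$. If $4c_j\ge\rho$, then $S\cup T$ traces no wire of level $j$, and we may omit the switches of that level. Given $\eta$, the remaining levels are independent, and Lemma \ref{lem:switch} applies to each of them. Thus $X_S$ and $X_T$ are independent given $\eta$. For these levels $c_j+j\le2c_j<\rho/2$, so the two conditional laws depend on disjoint parts of $\eta$. This proves (i).

To prove (ii), apply Lemma \ref{lem:effect} at level $j$, with the higher switches omitted. Here
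\[
w=m_jq_j/4=n_jr_j^3/12,\qquad\log n_j\le9r_j^6,
\]
which gives its first hypothesis. If the switches of level $j$ are also omitted, Lemma \ref{lem:ES} applies with $r=3L_{j-1}=3r_j$. The variance is then at most $Cn_j^2r_j^4=o(w^2)$, which is the second hypothesis.

The points and bits of level $j$ can be read directly from $X$. A cell contains at least $c_j^2/(2j+2)$ disjoint horizontal segments of length $j+1$. The first site of each segment is a point of level $j$ independently with probability $2^{-j-1}$. For large $j$ the expected number of these points exceeds $2m_j$. Hence all cells in $\Lambda_{n_j}$ are full with probability at least $1-n_j^2e^{-m_j/4}\to1$. This is the third hypothesis.

By Lemmas \ref{lem:effect} and \ref{lem:K}, the field splits at scales $(n_j,w/4)$, and $w/4\ge n_j\sqrt{\log n_j}/150$. \qed

\end{document}
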